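# A Short Proof of the Transductive Local Rademacher Complexity Bound: A Thinning Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang's Transductive Local Rademacher Complexity (TLRC) theorem [1] bounds the test loss, uniformly over a function class, by a multiple of the training loss plus the fixed points of two sub-root functions and a confidence term. Its proof and those of its later variants rest on the entropy method. We give a short, self-contained proof that uses Jensen's and Markov's inequalities instead. The key fact is that, if $Z$ is a uniform subset of fixed size, $F$ is a set function with increments in $[0,\lambda]$, and $Z^\circ$ keeps each point of $Z$ independently with probability $e^{-\lambda}$, then

$$\mathbb E\, e^{F(Z^\circ)}\le e^{\mathbb E F(Z)}.$$

This follows by induction from one chord inequality. We recover the TLRC theorem and its underlying concentration inequality under the original hypotheses, at every confidence level, and with smaller constants.

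## 1 Introduction

In transductive learning, a fixed sample of $n$ points is split at random into $m$ training points and $u$ test points. Local Rademacher complexities [2] give fast rates for independent samples, and localization was brought to random splits in [3]. The main theorem of [1] is a direct counterpart of the basic bound of [2]. For $m\ge Cn$ and a class $\mathcal H$ of losses with values in $[0,H_0]$, it states that with probability at least $1-e^{-x}$, every $h\in\mathcal H$ satisfies

$$\textsf{Test}(h)\le\Big(1+\frac1C\Big)\textsf{Train}(h)+6400(r_u^*+r_m^*)+\frac{128H_0x}{C^3u}+\frac{12H_0x}{C^2u}. \tag{1}$$

Here $r_u^*,r_m^*$ are the fixed points of sub-root bounds on the local complexities. The difficult ingredient is a Bernstein-type inequality for a supremum under sampling without replacement. We ask whether this ingredient has an elementary proof, and show that it does: for nonnegative losses, it suffices to discard a small random fraction of the test set.

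### 1.1 Summary of Main Results

1. Lemma A.1 is the thinning inequality in the abstract. Applied once, together with symmetrization, it gives Theorem 3.1, which implies the concentration inequality [1, Theorem 3.1].
2. Applying Theorem 3.1 to a rescaled class gives Theorem 3.2 and Corollary 3.3. These imply (1), that is, [1, Theorems 3.2 and 3.3]. A first-moment argument covers one boundary case, which arises only for $x<1/8$.

All proofs are in the appendices, and none relies on a cited result.

**Comparison with existing proofs.** The proof in [1] encodes the split by independent variables and analyzes four ways in which resampling one variable can change it. It then bounds an upper variance and invokes an entropy-method theorem from [4]. The sequels [5, 6] develop this approach further. The latest treatment we know, [7], uses the modified log-Sobolev inequality for the swap walk and solves a two-parameter differential inequality. These sequels also cover signed classes, which are outside the scope of (1) and of this paper. Here the induction in Lemma A.1 replaces the encoding, the case analysis, the variance estimate and the entropy method.

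Two other routes give different statements. Comparing with independent sampling and applying Talagrand's inequality, as in [3], leads to complexities defined *with* replacement, whereas the hypotheses of (1) concern sampling without replacement. The exchangeable-pair inequality [8, Theorem 2] is sub-Gaussian rather than of Bernstein type.

**Origin of the ideas.** Lemma A.1 is a fixed-size analogue of the bicriterion concentration inequality of Alon et al. [9, Theorem 3]. That result uses the same thinning for independent Bernoulli variables and is proved by the entropy method. Induction with an elementary one-step inequality is Talagrand's method [10], and our coupling is the stochastic covering property [11] of a uniform subset. Symmetrization by pairing is known from permutation tests [12, 13]; see [14] for related transductive inequalities. The rescaling and peeling come from [2] and [1], and the final rearrangement is that of [1, Lemma B.3]. Our contributions are the fixed-size thinning inequality, its proof and its use for suprema, and the boundary argument in Lemma B.2.

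### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The indicator of an event $E$ is $\mathbb I_E$. A *uniform $j$-subset* is a subset chosen uniformly among those of size $j$.

## 2 Problem Setup of Transductive Learning

### 2.1 The Random Split

Let $m,u\ge1$ and $n=m+u$. We identify the sample with $[n]$, so that losses are functions on $[n]$. The test set $Z$ is a uniform $u$-subset of $[n]$, and $S=[n]\setminus Z$ is the training set. The test, training and full-sample losses are

$$Uh=\frac1u\sum_{i\in Z}h(i),\qquad Lh=\frac1m\sum_{i\in S}h(i),\qquad Ph=\frac1n\sum_{i=1}^nh(i).$$

In [1] they are denoted by $\mathcal U_h$, $\mathcal L_h^{(m)}$ and $\mathcal L_n(h)$. Put $\Delta=U-L$, $p=m/n$ and $k=\min\{u,m\}$. Then

$$P=pL+(1-p)U,\qquad U-P=p\Delta,\qquad \mathbb E\,\Delta h=0,\qquad k\ge pu. \tag{2}$$

**Assumption 1** (as in [1]). $p\ge C$ for a constant $C\in(0,1)$.

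### 2.2 Basic Definitions

**Definition 2.1** ([1, Definition 2.1]). For $j\in\{u,m\}$, draw $a_1,\dots,a_j$ uniformly without replacement from $[n]$. Independently, draw independent uniform signs $\sigma_1,\dots,\sigma_j$. The Transductive Rademacher Complexity of a nonempty class $\mathcal H$ is

$$\mathfrak R_j(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}R_jh,\qquad R_jh=\frac1j\sum_{t=1}^j\sigma_th(a_t).$$

It is nonnegative and monotone in $\mathcal H$. We write $\mathcal H(r)=\{h\in\mathcal H:Ph\le r\}$. Conditions on $\mathcal H(r)$ are imposed only when it is nonempty.

**Definition 2.2** ([2]). A function $\psi:[0,\infty)\to[0,\infty)$ is *sub-root* if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing on $(0,\infty)$. Its fixed point $r^*$ is the positive solution of $\psi(r)=r$, or $0$ if $\psi\equiv0$.

The definition gives $\psi(r)\le\sqrt{rr^*}$ for $r\ge r^*$.

## 3 Detailed Technical Results

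Throughout, $\mathcal H$ is a nonempty class of functions from $[n]$ to $[0,H_0]$, where $H_0>0$.

### 3.1 A Concentration Inequality for the Random Split

**Theorem 3.1.** Suppose $Ph\le r$ for all $h\in\mathcal H$. For all $x,\alpha>0$, with probability at least $1-e^{-x}$,

$$\sup_{h\in\mathcal H}\Delta h\le\Big(2+\frac2\alpha\Big)\mathfrak R_k(\mathcal H)+\frac{(4+\alpha)H_0x}{pu}+\sqrt{\frac{4H_0rx}{p^2u}}. \tag{3}$$

The right side is deterministic, so it may be replaced by its infimum over $\alpha$. Under Assumption 1 it is at most, term by term,

$$\Big(2+\frac2\alpha\Big)\big(\mathfrak R_u(\mathcal H)+\mathfrak R_m(\mathcal H)\big)+\frac{2(2+\alpha)H_0x}{C^2u}+\sqrt{\frac{8H_0rx}{C^3u}}.$$

This gives [1, Theorem 3.1].

### 3.2 The Bound by Transductive Local Rademacher Complexity

**Theorem 3.2.** Let $r^*\ge0$, and suppose that

$$\mathfrak R_k(\mathcal H(r))\le\sqrt{rr^*}\qquad\text{for all } r\ge r^*. \tag{4}$$

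For every $x>0$, with probability at least $1-e^{-x}$,

$$\Delta h\le\max\Big\{Ph,\ 4096\,r^*,\ \frac{128H_0x}{p^2u}\Big\}\qquad\text{for all }h\in\mathcal H. \tag{5}$$

### 3.3 TLRC Bound for Generic Transductive Learning

**Corollary 3.3.** Let Assumption 1 hold, and let $\psi_u,\psi_m$ be sub-root functions with fixed points $r_u^*,r_m^*$. Suppose that $\mathfrak R_u(\mathcal H(r))\le\psi_u(r)$ and $\mathfrak R_m(\mathcal H(r))\le\psi_m(r)$ for all $r\ge r_u^*+r_m^*$. For every $x>0$, with probability at least $1-e^{-x}$,

$$Uh\le\Big(1+\frac1C\Big)Lh+4096(r_u^*+r_m^*)+\frac{128H_0x}{C^2u}\qquad\text{for all }h\in\mathcal H. \tag{6}$$

Theorem 3.2 of [1] assumes the same complexity bounds on the larger range $r\ge\max\{r_u^*,r_m^*\}$ and concludes the weaker inequality (1), so it follows. Taking $\mathcal H$ to be the loss class of a family of predictors gives [1, Theorem 3.3].

Section A proves two tools, and Section B derives the results above from them.

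## A Mathematical Tools

**Lemma A.1 (Thinning).** Let $I$ be a finite set and $\lambda>0$. Let $F:2^I\to\mathbb R$ satisfy $0\le F(A\cup\{i\})-F(A)\le\lambda$ for all $A\subseteq I$ and $i\in I$. Let $Z$ be a uniform $u$-subset of $I$, and form $Z^\circ$ by keeping each point of $Z$ independently with probability $q=e^{-\lambda}$. Then

$$\mathbb E\,e^{F(Z^\circ)}\le e^{\mathbb EF(Z)}.$$

*Proof.* We use induction on $u$, the case $u=0$ being trivial. Subtract a constant so that $\mathbb EF(Z)=0$.

For $i\in I$, obtain $A_i$ from $Z$ by deleting $i$ if it is present, and a uniformly chosen point otherwise. By symmetry, $A_i$ is a uniform $(u-1)$-subset of $I\setminus\{i\}$. Put

$$y_i=\mathbb EF(A_i\cup\{i\}),\qquad z_i=\mathbb EF(A_i).$$

Each of $Z$ and $A_i\cup\{i\}$ is $A_i$ with one point added, so both $0$ and $y_i$ lie in $[z_i,z_i+\lambda]$. Hence $|y_i|\le\lambda$ and $z_i\le\min\{y_i,0\}$.

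If $i$ is chosen uniformly and independently, then $A_i\cup\{i\}$ has the law of $Z$, so $\mathbb E_i\,y_i=0$. Condition on $i$ and on whether it is kept. The induction hypothesis on $I\setminus\{i\}$, applied to $F(\cdot\cup\{i\})$ and to $F$, gives

$$\mathbb E\,e^{F(Z^\circ)}\le\mathbb E_i\big[qe^{y_i}+(1-q)e^{z_i}\big]\le\mathbb E_i\,\varphi(y_i),\qquad \varphi(y):=qe^y+(1-q)e^{\min\{y,0\}}.$$

The function $\varphi$ is convex on $[-\lambda,0]$ and on $[0,\lambda]$. Its values at $-\lambda,0,\lambda$ are $q,\,1,\,2-q$, which lie on one line. Thus $\varphi(y)\le1+(1-q)y/\lambda$ for $|y|\le\lambda$, and $\mathbb E_i\,\varphi(y_i)\le1$. ∎

**Lemma A.2 (Symmetrization).** For every finite nonempty class $\mathcal G$ of functions on $[n]$, we have $\mathbb E\max_{g\in\mathcal G}\Delta g\le2\mathfrak R_k(\mathcal G)$.

*Proof.* Given the split, independently draw $a_1,\dots,a_k$ from $Z$ and $b_1,\dots,b_k$ from $S$, uniformly without replacement. The conditional mean of $\frac1k\sum_t(g(a_t)-g(b_t))$ is $\Delta g$. Unconditionally, $(a,b)$ is a uniform sequence of $2k$ distinct indices, so exchanging any $a_t$ with $b_t$ preserves its law. By Jensen's inequality and this symmetry,

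$$\mathbb E\max_g\Delta g\le\mathbb E\max_g\frac1k\sum_{t=1}^k\sigma_t\big(g(a_t)-g(b_t)\big)\le2\mathfrak R_k(\mathcal G).\qquad∎$$

**Remark A.3.** Lemma A.2 replaces the ghost-sample step [1, (32)]. That step needs further justification, because exchanging coordinates between two independent samples drawn without replacement can create repeated indices.

## B Proofs

Dividing the functions, $r$ and $r^*$ by $H_0$, we assume $H_0=1$. We also assume that $\mathcal H$ is finite. Indeed, there are finitely many splits, and we may retain one violating function for each split on which the conclusion fails. Passing to this subclass preserves the hypotheses and does not increase the claimed bounds. We abbreviate $R=R_k$ and $\mathfrak R=\mathfrak R_k$.

### B.1 The Concentration Inequality

**Proof of Theorem 3.1.** For $\lambda>0$, the set function

$$F(A)=\lambda\max_{h\in\mathcal H}\Big(\sum_{i\in A}h(i)-uPh\Big)$$

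has increments in $[0,\lambda]$. By (2) and Lemma A.2, $\mathbb EF(Z)\le2\lambda up\,\mathfrak R(\mathcal H)$. Averaging over the thinning gives

$$W:=\lambda u\max_{h\in\mathcal H}\big(e^{-\lambda}Uh-Ph\big)\le\mathbb E[F(Z^\circ)\mid Z].$$

Jensen's inequality and Lemma A.1 yield $\mathbb Ee^W\le e^{\mathbb EF(Z)}$. By Markov's inequality, $W\le\mathbb EF(Z)+x$ with probability at least $1-e^{-x}$. On this event, every $h\in\mathcal H$ satisfies

$$p\Delta h=Uh-Ph\le2pe^\lambda\,\mathfrak R(\mathcal H)+(e^\lambda-1)r+\frac{e^\lambda}{\lambda}\cdot\frac xu. \tag{7}$$

Choose $e^\lambda=1+1/t$ with $t=1+\alpha+\sqrt{ru/x}$. Since $\lambda\ge1-e^{-\lambda}=1/(1+t)$, we have

$$e^\lambda\le1+\frac1\alpha,\qquad(e^\lambda-1)r\le\sqrt{\frac{rx}u},\qquad\frac{e^\lambda}\lambda\le t+3=4+\alpha+\sqrt{\frac{ru}x}.$$

Substituting in (7) proves (3). ∎

### B.2 The Localized Bound

Assume (4). Let $h_0$ minimize $Ph$ over $\mathcal H$, and put $\rho=Ph_0$. For $r>0$, define

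$$\mathcal G_r=\{0\}\cup\{\theta_hh:h\in\mathcal H\},\qquad\theta_h=\frac r{\max\{r,Ph\}}.$$

Every $g\in\mathcal G_r$ takes values in $[0,1]$ and has $Pg\le r$.

**Lemma B.1 (Peeling).** For positive $r\ge r^*$,

$$\mathfrak R(\mathcal G_r)\le4\sqrt{rr^*}+\tfrac12\min\{\rho,\sqrt{r/k}\}.$$

*Proof.* For $j\ge0$, let $X_j$ be the maximum of $R(h-h_0)$ over $\mathcal H(4^{j+1}r)$, or $0$ if this class is empty. When nonempty, the class contains $h_0$, so $X_j\ge0$. By (4), $\mathbb EX_j\le2^{j+1}\sqrt{rr^*}$.

If $4^{-j-1}<\theta_h\le4^{-j}$, then $h\in\mathcal H(4^{j+1}r)$. Also, $\theta_h\le\theta_{h_0}$ for all $h$. Writing $g_0=\theta_{h_0}h_0$ and $Rh=R(h-h_0)+Rh_0$, we obtain

$$\max_{g\in\mathcal G_r}Rg\le\sum_{j\ge0}4^{-j}X_j+(Rg_0)_+.$$

The sum has mean at most $4\sqrt{rr^*}$. The last term has mean $\frac12\mathbb E|Rg_0|$. To finish, note that $\mathbb E|Rg_0|\le Pg_0\le\rho$ and $\mathbb E(Rg_0)^2=P(g_0^2)/k\le r/k$. ∎

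**Proof of Theorem 3.2.** Put $r=\max\{4096r^*,\,128x/(p^2u)\}$.

Suppose first that $\rho\le1024r^*$ or $x\ge p/8$. In the former case $\rho\le r/4$. In the latter, $r\ge16/(pu)\ge16/k$, so $\sqrt{r/k}\le r/4$. Either way, Lemma B.1 gives $\mathfrak R(\mathcal G_r)\le r/16+r/8$. By Theorem 3.1 with $\alpha=1$, with probability at least $1-e^{-x}$,

$$\max_{g\in\mathcal G_r}\Delta g\le\Big(\frac34+\frac5{128}+\frac1{\sqrt{32}}\Big)r<r.$$

Taking $g=\theta_hh$ gives $\Delta h\le\max\{r,Ph\}$, which is (5).

In the remaining case, $\rho>1024r^*$ and $x<p/8$. Lemma B.2 below shows that (5) then holds with probability at least $p/8>x\ge1-e^{-x}$. ∎

**Proof of Corollary 3.3.** The sub-root property gives (4) with $r^*=r_u^*+r_m^*$. Work on the event (5). If $\Delta h\le Ph$, then (2) gives $pUh\le(1+p)Lh$, so $Uh\le(1+1/C)Lh$. Otherwise, $Uh-Lh$ is at most one of the last two entries in (5). In both cases (6) holds. ∎

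### B.3 Small Confidence Levels

The last lemma is needed only for confidence levels below $1/8$, and never when $0\in\mathcal H$. It has no counterpart in the earlier proofs: [7] adjoins $0$ to each localized class, while [1, (38)] bounds a maximum of suprema by their sum, which presupposes that they are nonnegative. We include it to obtain (1) exactly as stated.

**Lemma B.2.** If $\rho>1024r^*$, then the event $E=\{\Delta h\le Ph\text{ for all }h\in\mathcal H\}$ has probability at least $p/8$.

*Proof.* Put $s=16\rho$. Then $\sqrt{sr^*}\le\rho/8$, and Lemma B.1 gives $\mathfrak R(\mathcal G_s)\le\rho$. By Lemma A.2 and (4), the nonnegative variables

$$X=\max_{h\in\mathcal H(s)}\Delta(h-h_0),\qquad Y=\max_{g\in\mathcal G_s}\Delta g$$

satisfy $\mathbb EX\le\rho/4$ and $\mathbb EY\le2\rho$.

We first bound $\mathbb E[Y\,Lh_0]$. Let $M(i)=\max_{g\in\mathcal G_s}g(i)$. Jensen's inequality over $\sigma_2,\dots,\sigma_k$ gives

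$$\tfrac12PM=\mathbb E\max_{g\in\mathcal G_s}\sigma_1g(a_1)\le k\,\mathfrak R(\mathcal G_s)\le k\rho.$$

Fix $i$, choose $c$ uniformly in $S$, and exchange $c$ with $i$ if $i\notin S$. By symmetry, the new split has the law of the old one conditioned on $i\in S$. The exchange increases $Y$ by at most $(\frac1u+\frac1m)M(c)\le 2M(c)/k$, and $c$ is uniform on $[n]$. Hence $\mathbb E[Y\mid i\in S]\le2\rho+4\rho$, and

$$\mathbb E[Y\,Lh_0]=\frac1n\sum_{i=1}^nh_0(i)\,\mathbb E[Y\mid i\in S]\le6\rho^2.$$

Next, every split satisfies

$$\rho-\Delta h_0\le X+(\rho+Lh_0)\big(Y/s+\mathbb I_E\big). \tag{8}$$

The left side is at most $\rho+Lh_0$, so (8) is clear on $E$. Off $E$, pick $h$ with $\Delta h>Ph\ge\rho$. If $Ph\le s$, then $X>\rho-\Delta h_0$. If $Ph>s$, then $Y>s$. This proves (8).

Taking expectations in (8), and using $\rho+Lh_0\le2\rho/p$ for the term containing $\mathbb I_E$, we obtain

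$$\rho\le\frac\rho4+\frac{2\rho^2+6\rho^2}{16\rho}+\frac{2\rho}p\Pr[E].$$

Therefore $\Pr[E]\ge p/8$. ∎
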